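\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Non-Uniqueness for Higher-Dimensional X-Rays of Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-dimensional X-ray of a convex body in $\RR^d$ records the volumes of its sections by all translates of a $k$-dimensional subspace. Gardner and McMullen solved Hammer's X-ray problem by showing that four suitable one-dimensional X-rays determine every convex body. We answer the corresponding question for all $2\le k\le d-1$: no finite family of $k$-dimensional X-rays determines convex bodies. Firstly, for any finite family of hyperplanes in dimension $d\ge3$, we construct two distinct convex polytopes with the same X-rays. Secondly, for all $k\ge2$, we show that a generic smooth convex body shares any finite family of its X-rays with a continuum of other convex bodies. Thus uniqueness fails even if the subspaces are chosen after the body is known. Both proofs start from the parity construction that obstructs the injectivity of sorting-based embeddings of point sets.
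\end{abstract}

\section{Introduction}

Let $K\subset\RR^d$ be a convex body and let $V$ be a linear subspace of dimension $1\le k\le d-1$. The \emph{$k$-dimensional X-ray} of $K$ parallel to $V$ is the function
\[
X_VK(y):=\operatorname{vol}_k\bigl(K\cap(y+V)\bigr),\qquad y\in V^\perp .
\]
There are three standard senses in which finitely many X-rays might identify convex bodies \cite[Chapters~1 and~2]{Gar06}:
\begin{enumerate}
\item \emph{Determination.} There are fixed subspaces $V_1,\dots,V_D$ such that any two convex bodies with the same X-rays parallel to them coincide.
\item \emph{Successive determination.} Each subspace may be chosen after seeing the previous X-rays of the unknown body.
\item \emph{Verification.} For each $K$ there are finitely many subspaces, depending on $K$, whose X-rays distinguish $K$ from all other convex bodies.
\end{enumerate}
Each property implies the next. For $k=1$, the question goes back to Hammer \cite{Ham63}, and all three properties hold \cite{GM80}. The question for $k\ge2$ is discussed in \cite{GG94} and \cite[Chapter~2]{Gar06}. To the best of our knowledge it has remained open, even in its first case: is a convex body in $\RR^3$ determined by the areas of its sections parallel to finitely many fixed planes?

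We show that all three properties fail for every $k\ge2$. Our approach comes from permutation-invariant learning. The X-ray parallel to a hyperplane $a^\perp$ encodes the distribution of $\langle a,\cdot\rangle$ on $K$. For a finite point set, this distribution is the sorted list of the projections of the points onto $a$. Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{DWTLB} use a parity construction to produce different point sets with the same sorted lists. We make this construction compatible with convexity.

\subsection{Notation}

A convex body is a compact convex set with nonempty interior. We write $[D]:=\{1,\dots,D\}$, and smooth means $C^\infty$. X-rays are compared almost everywhere. By Fubini's theorem, $X_VK=X_VL$ if and only if
\begin{equation}\label{eq:test}
\int_K\varphi=\int_L\varphi\qquad\text{for all smooth $\varphi$ that are constant along $V$.}
\end{equation}

Points of $\RR^d$ are written as $(x,z)\in\RR^{d-1}\times\RR$. The \emph{lower boundary function} of $K$ is the convex function $h_K(x):=\min\{z:(x,z)\in K\}$, defined on the projection of $K$ to $\RR^{d-1}$. Given functions $G(x,z)$ and $h(x)$, we put $G|_h(x):=G(x,h(x))$. A function is \emph{flat} at a point if it vanishes there together with all its derivatives. The derivative in direction $v$ is $\partial_v$. We identify a polynomial $P\in\RR[\xi]=\RR[\xi_1,\dots,\xi_d]$ with the differential operator $P(\partial)$.

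\subsection{Preliminaries and Roadmap}

The main positive results are the following. They are not used in our proofs.

\begin{theorem}[\cite{GM80} and \cite{GG94}]\label{thm:known}
\leavevmode
\begin{enumerate}
\item There are four lines in $\RR^2$ whose X-rays determine all planar convex bodies.
\item Every convex polytope in $\RR^d$ can be verified by $\lfloor d/(d-k)\rfloor+1$ X-rays of dimension $k$.
\end{enumerate}
\end{theorem}

Applying item~1 in parallel planes shows that four coplanar lines determine convex bodies in every $\RR^d$. For finite point sets, the situation is different.

\begin{theorem}[{\cite[Theorem~5]{DWTLB}}]\label{thm:source}
Let $d>1$ and $\lceil D/(d-1)\rceil\le\log_2(n)+1$. For any $a_1,\dots,a_D\in\RR^d$, there are two different multisets of $n$ points in $\RR^d$ whose sorted projections onto each $a_j$ agree.
\end{theorem}

The proof in \cite{DWTLB} chooses vectors $v_1,\dots,v_r$ so that each $a_j$ is orthogonal to one of them, and splits the sums $\sum_{i\in J}v_i$ according to the parity of $|J|$. The difference of the two multisets is the signed measure
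\begin{equation}\label{eq:cube}
(\delta_0-\delta_{v_1})*\dots*(\delta_0-\delta_{v_r}),
\end{equation}
and each projection annihilates one factor. Replacing the points by small balls gives two sets with the same X-rays. These sets are far from convex, and for $r>d$ the $2^r$ sums cannot all be vertices of their convex hull.

We overcome this in two ways. In Section~\ref{sec:polytopes}, we replace the translations in \eqref{eq:cube} by affine symmetries of a paraboloid, and the parity of subsets by the parity of permutations. In Section~\ref{sec:smooth}, we use the infinitesimal form $\partial_{v_1}\cdots\partial_{v_r}$ of \eqref{eq:cube}. When $k\ge2$, there is room for \emph{two} such operators without a common factor. This leads to an underdetermined differential system on the boundary of the body, which we solve with compact support.

\subsection{Main Results}

\begin{table}[ht]
\centering\small
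\begin{tabular}{|c|c|c|c|}\hline
 & Determination & Verification & Determination\\
 & of convex bodies & of convex bodies & of convex polytopes\\\hline
$k=1$ & yes \cite{GM80} & yes \cite{GM80} & yes \cite{GM80}\\\hline
$2\le k\le d-2$ & no (Cor.~\ref{cor:main}) & no (Cor.~\ref{cor:main}) & not settled here\\\hline
$2\le k=d-1$ & no (Thm.~\ref{thm:polytopes}) & no (Cor.~\ref{cor:main}) & no (Thm.~\ref{thm:polytopes})\\\hline
\end{tabular}
\caption{Whether finitely many $k$-dimensional X-rays suffice in $\RR^d$.}
\label{tab:summary}
\end{table}

We prove the following statements, which are collected in Table~\ref{tab:summary}.
\begin{enumerate}
\item For $d\ge3$ and any $D$ hyperplanes, there are two distinct convex polytopes with the same X-rays. The construction is elementary, and in $\RR^3$ it uses at most $\frac72(D+1)!$ vertices (see Theorem~\ref{thm:polytopes}).
\item There is a residual set of smooth, positively curved convex bodies, none of which is identified by any finite family of X-rays of dimension at least two (see Proposition~\ref{prop:generic} and Theorem~\ref{thm:smooth}).
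\item Consequently, each of the three properties above holds if and only if $k=1$ (see Corollary~\ref{cor:main}).
\end{enumerate}

\subsection{Related Work}

\paragraph{X-rays of convex bodies.} Giering \cite{Gie62} proved that three X-rays verify a planar convex body. Successive determination was introduced for polygons by Edelsbrunner and Skiena \cite{ES88}. Vol\v{c}i\v{c} and Zamfirescu \cite{VZ89} showed that a typical planar convex body, in the sense of Baire category, is determined by two X-rays. The work closest to ours is that of Gardner and Gritzmann \cite{GG94}, who also show that the number in Theorem~\ref{thm:known}(2) cannot be lowered in general. That lower bound is a finite number depending on $d$ and $k$, whereas we exclude every finite number.

\paragraph{Point sets and ghosts.} Recovering finite sets from projections goes back to R\'enyi \cite{Ren52} and Heppes \cite{Hep56}. Theorem~\ref{thm:source} extends a planar statement in \cite{MPS08}. Configurations such as \eqref{eq:cube} are called switching components and appear already in the work of Lorentz \cite{Lor49}. Their differential version is the classical source of densities that are invisible from finitely many directions \cite{SSW77}. Our task is to realize such a density as the difference of the indicator functions of two convex bodies.

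\paragraph{Underdetermined differential equations.} The strategy of inverting a generic underdetermined linear operator by a differential operator, and then applying the Nash--Moser theorem, is due to Gromov \cite[Sections~2.3.2 and~2.3.8]{Gro86}. Our operator has a special form, so we prove its invertibility directly. The proof counts Taylor coefficients, in the spirit of Hilbert's remark on superpositions of analytic functions in his thirteenth problem \cite{Hil02}.

\section{Polytopes with Equal Hyperplane X-Rays}\label{sec:polytopes}

\subsection{A Parity Construction for Rotations}

We first construct an analogue of \eqref{eq:cube} in which the $j$-th move is a rotation about a prescribed point $c_j$. Let $S_{D+1}$ be the group of permutations of $\{0,\dots,D\}$. For $\sigma\in S_{D+1}$ and $j\in[D]$, let $\sigma^j$ be obtained from $\sigma$ by exchanging the values $\sigma(0)$ and $\sigma(j)$. For each $j$, the map $\sigma\mapsto\sigma^j$ is a bijection from the even permutations to the odd ones.

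\begin{lemma}\label{lem:parity}
Let $c_1,\dots,c_D\in\CC$ be distinct and nonzero. There are isometries $g_\sigma$ of $\CC$, indexed by $\sigma\in S_{D+1}$, such that the points $g_\sigma(0)$ are distinct and $g_{\sigma^j}\circ g_\sigma^{-1}$ fixes $c_j$ for all $\sigma$ and $j$.
\end{lemma}

\begin{proof}
For complex numbers $\theta_0,\dots,\theta_D$ of modulus one, define $g_\sigma$ by
\[
g_\sigma^{-1}(x):=\theta_{\sigma(0)}\,x+\sum_{i=1}^D\theta_{\sigma(i)}\,c_i .
\]
At $x=c_j$, the right-hand side is unchanged when $\sigma(0)$ and $\sigma(j)$ are exchanged. Hence $g_{\sigma^j}^{-1}(c_j)=g_\sigma^{-1}(c_j)$, which is the second claim. Moreover,
\[
g_\sigma(0)=-\sum_{i=1}^Dc_i\,\theta_{\sigma(i)}\,\theta_{\sigma(0)}^{-1}.
\]
Since the $c_i$ are distinct and nonzero, different permutations give different Laurent polynomials in $\theta_0,\dots,\theta_D$. Their values are therefore distinct for almost every choice of the $\theta_i$ on the unit circle.
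\end{proof}

\subsection{From Rotations to Polytopes}

\begin{theorem}\label{thm:polytopes}
Let $d\ge3$ and let $V_1,\dots,V_D\subset\RR^d$ be linear hyperplanes. There are distinct $d$-dimensional convex polytopes $K,L$ with $X_{V_j}K=X_{V_j}L$ for all $j\in[D]$. If $d=3$, they can be chosen with at most $\frac72(D+1)!$ vertices each.
\end{theorem}

\begin{proof}
Let $d=3$, and assume without loss of generality that the planes $V_j=a_j^\perp$ are distinct. Choose orthonormal coordinates $(x,z)\in\CC\times\RR$ in which no $a_j$ is horizontal or vertical. After rescaling, $a_j=(-2c_j,1)$ with distinct nonzero $c_j\in\CC$, and
\begin{equation}\label{eq:functional}
\langle a_j,(x,z)\rangle=(z-|x|^2)+|x-c_j|^2-|c_j|^2 .
\end{equation}
We use the standard lift of an isometry $g$ of $\CC$,
\[
\widehat g(x,z):=\bigl(g(x),\,z+|g(x)|^2-|x|^2\bigr).
\]
The map $\widehat g$ is affine and preserves both volume and the function $z-|x|^2$. Lifting respects composition. By \eqref{eq:functional}, if $g$ fixes $c_j$, then $\widehat g$ preserves $\langle a_j,\cdot\rangle$. The isometries of Lemma~\ref{lem:parity} therefore satisfy
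\begin{equation}\label{eq:pairing}
X_{V_j}\bigl(\widehat g_{\sigma^j}C\bigr)=X_{V_j}\bigl(\widehat g_\sigma C\bigr)
\end{equation}
for every convex body $C$ and all $\sigma$ and $j$.

Choose $\epsilon>0$ so that the points $g_\sigma(0)$ are more than $2\epsilon$ apart. Let $\Delta$ be an equilateral triangle inscribed in the circle $\{|x|=\epsilon,\ z=\epsilon^2\}$, and let $M$ be the convex hull of all the triangles $\widehat g_\sigma\Delta$. If $\sigma'\ne\sigma$, the vertices of $\widehat g_\sigma^{-1}\widehat g_{\sigma'}\Delta$ lie on the paraboloid $z=|x|^2$ over points with $|x|>\epsilon$. They are thus strictly above the plane $z=\epsilon^2$. It follows that $M$ is three-dimensional and that the triangles $\widehat g_\sigma\Delta$ are distinct facets of $M$.

For $\eta>0$, let $C$ be the pyramid with base $\Delta$ and apex $(0,\epsilon^2-\eta)$, and set
\[
K:=M\cup\bigcup_{\sigma\text{ even}}\widehat g_\sigma C,
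\qquad
L:=M\cup\bigcup_{\sigma\text{ odd}}\widehat g_\sigma C .
\]
For small $\eta$, these are convex polytopes, and the pieces in each union have disjoint interiors. Indeed, attach the pyramids one at a time. As $\eta\to0$, the new apex tends to a relative interior point of its base, while all other facet planes of the current polytope tend to other facet planes of $M$. So the apex violates only the inequality of its own base, and attaching the pyramid is the same as taking the convex hull with the apex.

Clearly $K\ne L$, and each has at most $3(D+1)!+\frac12(D+1)!$ vertices. Summing \eqref{eq:pairing} over the even permutations gives $X_{V_j}K=X_{V_j}L$.

Finally, let $d>3$ and write $a_j=(a_j',a_j'')\in\RR^3\times\RR^{d-3}$. The case $d=3$ gives distinct polytopes $K',L'\subset\RR^3$ of equal volume on which each $\langle a_j',\cdot\rangle$ has the same distribution. By Fubini's theorem, $K'\times[0,1]^{d-3}$ and $L'\times[0,1]^{d-3}$ satisfy \eqref{eq:test} for each $V_j$.
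\end{proof}

\begin{remark}[Sorted projections in convex position]
The points $\widehat g_\sigma(0,0)$, split by the parity of $\sigma$, form two disjoint sets with the same sorted projections onto every $a_j$. They lie on a paraboloid. Thus, for $d\ge3$ and any fixed directions, sorting-based embeddings have collisions even among point sets in convex position.
\end{remark}

\section{Smooth Bodies with Equal X-Rays}\label{sec:smooth}

We now treat all $k\ge2$, and we allow the subspaces to depend on the body. In view of Theorem~\ref{thm:known}(2), we must leave the class of polytopes. Throughout this section, $d\ge3$.

\subsection{Generic Convex Bodies}

Let $\RR[t]$ be the polynomial ring in the countably many variables $t_\alpha$, where $\alpha$ ranges over the nonzero multi-indices in $d-1$ variables. For $q\in\RR[t]$ and a smooth function $h(x)$, let $q[h]$ be the function obtained by substituting $\partial^\alpha h$ for $t_\alpha$.

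We call a convex body $K$ \emph{generic} if, in some orthonormal coordinates, there is a nonempty open set on which $h_K$ is smooth, has positive definite Hessian, and satisfies $q[h_K]\not\equiv0$ for every nonzero $q\in\RR[t]$. This condition does not refer to any X-rays.

Let $\calK$ be the space of convex bodies with smooth boundary and positive Gauss curvature. Through support functions, $\calK$ is an open subset of $C^\infty(S^{d-1})$, and hence a Baire space.

\begin{proposition}\label{prop:generic}
The generic bodies contain a dense $G_\delta$ subset of $\calK$.
\end{proposition}

\begin{proof}
Fix coordinates and $N\ge1$. Let $p_1,\dots,p_m$ be the monomials of degree at most $N$ in the variables $t_\alpha$ with $|\alpha|\le N$. Let $\calK_N$ consist of those $K\in\calK$ for which
\[
\det\bigl(p_i[h_K](x_j)\bigr)_{i,j=1}^m\ne0
\]
for some interior points $x_1,\dots,x_m$ of the domain of $h_K$. This set is open. For distinct points $x_j$, the determinant is a nonzero polynomial in the derivatives of $h_K$ at these points, because the $p_i$ are linearly independent. These derivatives can be varied independently by small compactly supported perturbations, so $\calK_N$ is dense. Every body in $\bigcap_N\calK_N$ is generic.
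\end{proof}

\begin{theorem}\label{thm:smooth}
Let $K\subset\RR^d$ be a generic convex body, and let $V_1,\dots,V_D$ be any proper subspaces of dimension at least two. Then there is a continuum of convex bodies $L$ with $X_{V_j}L=X_{V_j}K$ for all $j\in[D]$. They can be obtained by adding to $h_K$ smooth functions that have arbitrarily small support and are arbitrarily small in $C^\infty$.
\end{theorem}

Together with Proposition~\ref{prop:generic} and Theorem~\ref{thm:known}(1), this gives the answer to our question.

\begin{corollary}\label{cor:main}
Let $1\le k\le d-1$. Convex bodies in $\RR^d$ can be determined, successively determined, or verified by finitely many $k$-dimensional X-rays if and only if $k=1$. For $k\ge2$, all three properties fail already within $\calK$.
\end{corollary}

The rest of the section proves Theorem~\ref{thm:smooth}.

\subsection{Reduction to a Differential System}

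Repeating a subspace if necessary, we assume $D\ge2$. Choose nonzero vectors $w_j\in V_j$. Since $\dim V_j\ge2$, we can then choose nonzero $v_j\in V_j$ parallel to none of $w_1,\dots,w_D$. Define two infinitesimal versions of \eqref{eq:cube},
\[
P:=\partial_{v_1}\cdots\partial_{v_D},\qquad Q:=\partial_{w_1}\cdots\partial_{w_D}.
\]
As polynomials, $P$ and $Q$ are homogeneous of degree $D$ and \emph{coprime}. This is the only use of the assumption on the dimensions. If $\varphi$ is constant along some $V_j$, then $P\varphi=Q\varphi=0$.

For smooth functions $h(x)$ and $G(x,z)$, write
\[
s_i:=\frac{(z-h(x))^i}{i!},\qquad T_hG:=\sum_{i=0}^{D-1}(\partial_z^iG)|_h\,s_i .
\]
Thus $T_hG$ is the Taylor polynomial of $G$ in $z$ at the graph of $h$. It is zero exactly when $G$ vanishes to order $D$ on the graph.

Let $\Omega=U\times I$ be the product of an open ball in $\RR^{d-1}$ and an open interval, and let $B\subset U$ be a closed ball. Let $\calE$ be the space of smooth functions on $\RR^{d-1}$ supported in $B$. Let $\calE_r\simeq\calE^r$ be the space of polynomials in $z$ of degree less than $r$ with coefficients in $\calE$. Finally, let $H_h$ be the indicator function of $\{(x,z)\in\Omega:z\ge h(x)\}$.

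\begin{lemma}\label{lem:reduction}
Let $h_0,h:U\to I$ be smooth with $h-h_0\in\calE$. Let $F$ be a smooth function on $\Omega$ with
\begin{equation}\label{eq:F}
QF=1,\qquad T_{h_0}F=0 .
\end{equation}
Suppose that some $W\in\calE_{2D}$ satisfies
\begin{equation}\label{eq:system}
T_h(QW)=0,\qquad T_h(F-PW)=0 .
\end{equation}
Then $\int_\Omega(H_h-H_{h_0})\varphi=0$ for all smooth $\varphi$ with $P\varphi=Q\varphi=0$.
\end{lemma}

\begin{proof}
Multiply $W$ by a smooth function of $z$ that has compact support in $I$ and equals one near $h(B)$. The product $\widetilde W$ has compact support in $\Omega$ and still satisfies \eqref{eq:system}.

If $T_hG=0$, then all derivatives of $G$ of order less than $D$ vanish on the graph of $h$. Hence $\partial^\gamma(H_hG)=H_h\partial^\gamma G$ as distributions on $\Omega$ whenever $|\gamma|\le D$. Since $P$ and $Q$ commute, we obtain
\[
P\bigl(H_hQ\widetilde W\bigr)+Q\bigl(H_h(F-P\widetilde W)\bigr)=H_h,
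\qquad Q(H_{h_0}F)=H_{h_0}.
\]
Subtracting gives $H_h-H_{h_0}=Pf+Qg$, where
\[
f:=H_hQ\widetilde W,\qquad g:=(H_h-H_{h_0})F-H_hP\widetilde W .
\]
Both functions have compact support in $\Omega$, so the claim follows by integration by parts.
\end{proof}

System~\eqref{eq:system} consists of $2D$ scalar equations for $2D+1$ functions of $x$, and $(h,W)=(h_0,0)$ is a solution. To find others, we will invert its linearization.

\subsection{A Right Inverse by Counting Taylor Coefficients}

With the convention $s_i=0$ for $i<0$, a function $y(x)$ satisfies
\begin{equation}\label{eq:rules}
\partial_z(ys_i)=ys_{i-1},\qquad
\partial_{x_l}(ys_i)=(\partial_{x_l}y)s_i-(\partial_{x_l}h)\,ys_{i-1}.
\end{equation}
Put $\nu:=(-\nabla h,1)$, and let $Q(\nu)$ denote the value of the polynomial $Q$ at $\nu$. Iterating \eqref{eq:rules} gives
\begin{equation}\label{eq:triangular}
Q(ys_i)=Q(\nu)\,ys_{i-D}+\bigl(\text{terms in }s_{i-D+1},\dots,s_i\bigr),
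\end{equation}
and the same holds for $P$. The main part of the linearization of \eqref{eq:system} will be the operator
\[
\Lambda_h(y_0,\dots,y_{2D-2}):=\Bigl((\partial_z^iPY)|_h,\ (\partial_z^iQY)|_h\Bigr)_{i=0}^{D-2},
\qquad Y:=\sum_{i=0}^{2D-2}y_is_i .
\]
By \eqref{eq:rules}, it is a $(2D-2)\times(2D-1)$ matrix of linear differential operators in $x$. Its coefficients have the form $p[h]$, with polynomials $p\in\RR[t]$ independent of $h$.

\begin{proposition}\label{prop:inverse}
There are a nonzero $q\in\RR[t]$ and a matrix $R_h$ of linear differential operators, with coefficients of the form $p[h]/q[h]$ for fixed $p\in\RR[t]$, such that $\Lambda_hR_h=\mathrm{Id}$ on the set $\{q[h]\ne0\}$ for every smooth $h$.
\end{proposition}

Let $\FF$ be the field of fractions of $\RR[t]$, and consider the formal power series
\[
\mathfrak h:=\sum_{|\alpha|\ge1}t_\alpha\frac{x^\alpha}{\alpha!}\in\FF[[x]].
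\]
Derivatives of power series in $x$ and $z$ treat the elements of $\FF$ as constants. The proposition rests on the following lemma.

\begin{lemma}\label{lem:count}
If $\varphi\in\FF[[x,z]]$ satisfies $P\varphi=Q\varphi=0$ and $\varphi(x,\mathfrak h)=0$, then $\varphi=0$.
\end{lemma}

\begin{proof}
Suppose that $\varphi\ne0$, and expand it in powers of $z-\mathfrak h$. Replacing $\varphi$ by a suitable derivative in $z$, we may assume in addition that $(\partial_z\varphi)(x,\mathfrak h)\ne0$. Let $c(x)$ be the lowest nonzero homogeneous part of this series, and let $r$ be its degree.

We first bound the number of independent coefficients of $\varphi$. The $\RR$-linear map $\RR[\xi]\to\FF$ given by $a\mapsto(a(\partial)\varphi)(0)$ vanishes on the ideal $(P,Q)$. By coprimality, $aP+bQ=0$ holds exactly when $(a,b)$ is a polynomial multiple of $(Q,-P)$. So, for $N\ge2D$, the coefficients of $\varphi$ of order at most $N$ span a real vector space of dimension at most
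\begin{equation}\label{eq:hilbert}
\binom{N+d}{d}-2\binom{N-D+d}{d}+\binom{N-2D+d}{d}=O(N^{d-2}).
\end{equation}
For $N\ge r$, let $\FF_N\subset\FF$ be the field generated over $\RR$ by the coefficients of $c$, the variables $t_\alpha$ with $|\alpha|\le r$, and the coefficients of $\varphi$ of order at most $N+r$. By \eqref{eq:hilbert}, its transcendence degree over $\RR$ is $O(N^{d-2})$.

We claim that $t_\alpha\in\FF_N$ whenever $|\alpha|\le N$. This is clear for $N=r$. Let $N>r$, let $\mathfrak h_N$ be the homogeneous part of $\mathfrak h$ of degree $N$, and let $\mathfrak h_{<N}$ be the sum of the lower parts. Taylor expansion about $z=\mathfrak h$ gives
\[
\varphi(x,\mathfrak h_{<N})=-(\partial_z\varphi)(x,\mathfrak h)\,(\mathfrak h-\mathfrak h_{<N})+(\text{terms of degree at least }2N).
\]
Since $2N>N+r$, the homogeneous part of degree $N+r$ of the left-hand side is $-c\,\mathfrak h_N$. By induction, this part has coefficients in $\FF_N$. Dividing by $c\in\FF_N[x]$ shows that $\mathfrak h_N\in\FF_N[x]$, which proves the claim.

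Thus $\FF_N$ contains $\binom{N+d-1}{d-1}-1$ algebraically independent elements. For large $N$, this contradicts the bound $O(N^{d-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
\emph{Step 1: the adjoint.} For smooth $h$ and $i\ge0$, define distributions $a\chi_{-1-i}$ on the graph of $h$ by
\[
\langle a\chi_{-1-i},G\rangle:=(-1)^i\int a(x)\,(\partial_z^iG)|_h\dd x .
\]
In other words, $\chi_{-1-i}=\delta^{(i)}(z-h)$. These distributions obey the rules \eqref{eq:rules} with $\chi$ in place of $s$. For a tuple $a=(a_0,\dots,a_{D-2})$, put $\mu_a:=\sum_i(-1)^ia_i\chi_{-1-i}$. If $a$ and $b$ are tuples of test functions, then
\[
\int(a,b)\cdot\Lambda_hy\dd x=\langle\mu_a,PY\rangle+\langle\mu_b,QY\rangle=(-1)^D\langle P\mu_a+Q\mu_b,Y\rangle .
\]
Since $(\partial_z^iY)|_h=y_i$, the components of the formal adjoint $\Lambda_h^*(a,b)$ are, up to signs, the coefficients of $\chi_{-1},\dots,\chi_{1-2D}$ in $P\mu_a+Q\mu_b$. This is a polynomial identity in the derivatives of $h$, $a$ and $b$. It therefore remains valid for formal power series.

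\emph{Step 2: the adjoint has no formal kernel.} Let $a,b\in\FF[[x]]^{D-1}$ satisfy $\Lambda_{\mathfrak h}^*(a,b)=0$. We show that $a=b=0$.

Let $\calM$ be the space of formal sums $\sum_{i\ge i_0}y_i\chi_i$ with $i_0\in\mathbb Z$ and $y_i\in\FF[[x]]$, where the $\chi_i$ are now symbols. The rules \eqref{eq:rules}, with $\chi$ and $\mathfrak h$ in place of $s$ and $h$, define commuting operators $\partial_z,\partial_{x_l}$ on $\calM$. By Step~1, $P\mu_a+Q\mu_b=0$ in $\calM$.

The constant term of the series $Q(-\nabla\mathfrak h,1)$ is a nonzero polynomial in the $t_\alpha$ with $|\alpha|=1$. This series is therefore invertible in $\FF[[x]]$. By the triangular form \eqref{eq:triangular}, $Q$ is a bijection of $\calM$ that lowers the smallest occurring index by exactly $D$. All indices in $\mu_a$ are at least $1-D$, so
\[
\psi:=Q^{-1}\mu_a=\sum_{i\ge1}\psi_i\chi_i .
\]
Moreover, $Q(P\psi+\mu_b)=P\mu_a+Q\mu_b=0$, and hence $P\psi=-\mu_b$.

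Consider the map $\calM\to\FF[[x,z]]$ that replaces $\chi_i$ by $(z-\mathfrak h)^i/i!$ for $i\ge0$ and by zero for $i<0$. It commutes with all derivatives and annihilates $\mu_a$ and $\mu_b$. The image $\varphi$ of $\psi$ thus satisfies $P\varphi=Q\varphi=0$. Also $\varphi(x,\mathfrak h)=0$, because only indices $i\ge1$ occur in $\psi$. Lemma~\ref{lem:count} gives $\varphi=0$. Hence all $\psi_i$ vanish, and $\mu_a=\mu_b=0$.

\emph{Step 3: duality.} Give $\FF$ the commuting derivations $\partial_lt_\alpha:=t_{\alpha+e_l}$ for $l\in[d-1]$, and let $\calR:=\FF[\partial_1,\dots,\partial_{d-1}]$ be the corresponding ring of differential operators. Replacing each coefficient $p[h]$ by $p$ turns $\Lambda_h$ and $\Lambda_h^*$ into mutually adjoint matrices $\Lambda$ and $\Lambda^*$ over $\calR$.

We claim that the rows of $\Lambda^*$ generate $\calR^{2D-2}$ as a left $\calR$-module. Otherwise, some nonzero left $\FF$-linear functional $\ell$ on $\calR^{2D-2}$ vanishes on the submodule they generate. For $\rho\in\calR^{2D-2}$, put
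\[
\Theta(\rho):=\sum_{|\gamma|\ge0}\ell(\partial^\gamma\rho)\frac{x^\gamma}{\gamma!}\in\FF[[x]].
\]
Then $\Theta(\partial_l\rho)=\partial_{x_l}\Theta(\rho)$, and the Leibniz rule gives $\Theta(t_\alpha\rho)=(\partial_x^\alpha\mathfrak h)\,\Theta(\rho)$. Let $(a,b)$ be the list of the values of $\Theta$ on the standard basis of $\calR^{2D-2}$. It is nonzero because $\ell\ne0$. Since $\Theta$ vanishes on each row of $\Lambda^*$, the two identities give $\Lambda_{\mathfrak h}^*(a,b)=0$. This contradicts Step~2.

So $\Lambda^*$ has a left inverse over $\calR$. Taking adjoints gives a matrix $R$ over $\calR$ with $\Lambda R=\mathrm{Id}$. Let $q$ be a common denominator of its finitely many coefficients. On the set $\{q[h]\neq0\}$, the substitution $t_\alpha\mapsto\partial^\alpha h$ is a ring homomorphism on $\RR[t][1/q]$ that commutes with derivatives. It yields $\Lambda_hR_h=\mathrm{Id}$.
\end{proof}

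\subsection{Solving the System}

We use the Nash--Moser theorem in the form recalled in Appendix~\ref{app:NM}.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{Step 1: a base solution.} Work in coordinates in which $K$ is generic, and put $h_0:=h_K$. Let $q$ be as in Proposition~\ref{prop:inverse}. The function $q[h_0]\,Q(-\nabla h_0,1)$ comes from a nonzero polynomial in $\RR[t]$. Hence it is nonzero at some point of the open set in the definition of genericity. After a translation, this point is $x=0$ and $h_0(0)=0$.

Since $Q(\nu)=\prod_j\langle w_j,\nu\rangle$, every $w_j$ is transversal to the graph of $h_0$ at the origin. Put $F_0:=1$. For $j\in[D]$, let $F_j$ be the solution of $\partial_{w_j}F_j=F_{j-1}$ near the origin that vanishes on the graph. It is obtained by integrating along lines, and by induction it vanishes to order $j$ on the graph. Thus $F:=F_D$ satisfies \eqref{eq:F}.

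Choose a small neighborhood $\Omega=U\times I$ of the origin on which $F$ is defined, such that $h_0(U)\subset I$ and $K\cap\Omega=\{z\ge h_0\}\cap\Omega$. We also require that $q[h_0]\ne0$ and that the Hessian of $h_0$ is positive definite on $U$. Let $B\subset U$ be a closed ball centered at zero. On a neighborhood of $(h_0,0)$ in $(h_0+\calE)\times\calE_{2D}$, define
\[
\Phi(h,W):=\bigl(T_h(QW),\ T_h(F-PW)\bigr)\in\calE_D\times\calE_D .
\]
The right-hand side vanishes for $x\notin B$ by \eqref{eq:F}, so it does lie in $\calE_D\times\calE_D$. The map $\Phi$ is a nonlinear differential operator in $x$, and $\Phi(h_0,0)=0$.

\emph{Step 2: a right inverse of the derivative.} When $T_hG$ is differentiated with respect to $h$ in a direction $u$, the sum telescopes to $u\,(\partial_z^DG)|_h\,s_{D-1}$. Therefore
\[
\Phi'(h,W)(u,Y)=\bigl(T_h(QY)+uA_1s_{D-1},\ -T_h(PY)+uA_2s_{D-1}\bigr),
\]
where $A_1:=(\partial_z^DQW)|_h$ and $A_2:=(\partial_z^D(F-PW))|_h$.

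Write $Y=\sum_{i=0}^{2D-1}y_is_i$, and expand a prescribed right-hand side in $s_0,\dots,s_{D-1}$. By \eqref{eq:triangular}, the equations for the coefficients of $s_0,\dots,s_{D-2}$ involve neither $u$ nor $y_{2D-1}$. They prescribe $\Lambda_h(y_0,\dots,y_{2D-2})$, and we solve them by applying $R_h$. The two equations for the coefficients of $s_{D-1}$ then prescribe
\[
\begin{pmatrix}Q(\nu)&A_1\\-P(\nu)&A_2\end{pmatrix}
\begin{pmatrix}y_{2D-1}\\u\end{pmatrix}.
\]
At $(h_0,0)$ we have $A_1=0$ and, by \eqref{eq:F}, $Q(\nu)A_2=(QF)|_{h_0}=1$. So the determinant equals one there.

On a neighborhood $\calU$ of $(h_0,0)$, neither this determinant nor $q[h]$ vanishes on $B$. We obtain a right inverse $\Gamma(h,W)$ of $\Phi'(h,W)$ for all $(h,W)\in\calU$. It is a linear differential operator whose coefficients are smooth functions of $x$ and of finitely many derivatives of $h$ and $W$. In particular, it preserves flatness at any point of $B$, and so it maps $\calE_D\times\calE_D$ to $\calE\times\calE_{2D}$.

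\emph{Step 3: a direction that moves the boundary.} Define a linear functional on the ideal $(P,Q)\subset\RR[\xi]$ by
\[
aP+bQ\longmapsto\bigl(a(\partial)\partial_zF\bigr)(0).
\]
It is well defined: if $aP+bQ=0$, then $Q$ divides $a$, and $Q\partial_zF=0$. Extend it linearly to $\RR[\xi]$. By Borel's lemma, the extension has the form $a\mapsto(a(\partial)Y_0)(0)$ for some smooth function $Y_0$. Then $QY_0$ and $\partial_zF-PY_0$ are flat at the origin.

Let $u_*\in\calE$ equal one near zero. With the $s_i$ formed from $h_0$, put
\[
Y_*:=u_*\sum_{i=0}^{2D-1}(\partial_z^iY_0)|_{h_0}\,s_i,\qquad e:=(u_*,Y_*)\in\calE\times\calE_{2D}.
\]
Near $x=0$, the difference $Y_*-Y_0$ vanishes to order $2D$ on the graph of $h_0$. Also $T_{h_0}(\partial_zF)=A_2s_{D-1}$ at $(h_0,0)$, by \eqref{eq:F}. Hence, near $x=0$,
\[
\Phi'(h_0,0)e=\bigl(T_{h_0}(QY_0),\ T_{h_0}(\partial_zF-PY_0)\bigr),
\]
and all coefficients on the right are flat at $x=0$.

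Let $\lambda(u,Y):=u(0)$ and
\[
\kappa(h,W):=e-\Gamma(h,W)\Phi'(h,W)e .
\]
Then $\Phi'(h,W)\kappa(h,W)=0$. Since $\Gamma$ preserves flatness, $\lambda(\kappa(h_0,0))=1$. Shrink $\calU$ so that $\lambda(\kappa)\ne0$ on $\calU$.

\emph{Step 4: conclusion.} Consider $\Psi(h,W):=(\Phi(h,W),h(0))$. Its derivative $(\Phi',\lambda)$ has the right inverse
\[
(f,\tau)\longmapsto\Gamma f+\frac{\tau-\lambda(\Gamma f)}{\lambda(\kappa)}\,\kappa
\]
on $\calU$. Both $\Psi$ and this family of right inverses are built from differential operators, point evaluations and smooth operations with scalars. They are therefore smooth tame maps. Shrink $\calU$ further so that, for $(h,W)\in\calU$, the function $h$ maps $U$ into $I$ and has positive definite Hessian on $U$. By Theorem~\ref{thm:NM}, for every sufficiently small $\tau\in\RR$ there is $(h_\tau,W_\tau)\in\calU$ with
\[
\Phi(h_\tau,W_\tau)=0,\qquad h_\tau(0)=\tau .
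\]

Extend $h_\tau$ by $h_K$ outside $U$. The extension is convex on $U$ and agrees with $h_K$ outside $B$, so it is locally convex and hence convex. Replacing the lower boundary function of $K$ by $h_\tau$ therefore gives a convex body $L_\tau$. The difference of the indicator functions of $L_\tau$ and $K$ is $H_{h_\tau}-H_{h_0}$. Lemma~\ref{lem:reduction} and \eqref{eq:test} now give $X_{V_j}L_\tau=X_{V_j}K$ for all $j$. The bodies $L_\tau$ are distinct because $h_\tau(0)=\tau$. Finally, $B$ and $\calU$ may be taken as small as we wish.
\end{proof}

\begin{remark}[Genericity cannot be dropped]
Let $V_i$ be a subspace of the $i$-th coordinate hyperplane, for $i\in[d]$. The corresponding X-rays of a body $L$ determine its volume and $\int_L|y|^2\dd y$. Among convex bodies of a given volume, the centered ball is the unique minimizer of this integral. So a ball is verified by $d$ X-rays of any dimension.
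\end{remark}

\begin{remark}[Symmetric bodies]
If a generic body satisfies $K=-K$, we may take $\Omega$ disjoint from $-\Omega$ and make the reflected change in $-\Omega$ as well. The X-rays are again unchanged. Thus the bodies $L$ in Theorem~\ref{thm:smooth} can then be chosen origin-symmetric.
\end{remark}

\section{Conclusions}

Finitely many $k$-dimensional X-rays identify convex bodies only when $k=1$. For hyperplanes, the failure is witnessed by polytopes built from even and odd permutations. For every $k\ge2$, it occurs at a generic smooth body, whichever subspaces are used. In particular, for $d\ge3$, a sliced Wasserstein distance based on finitely many directions is never a metric on the uniform distributions of convex bodies.

Two questions are not answered here. Firstly, we do not know whether some finite family of X-rays determines all convex polytopes when $2\le k\le d-2$. Secondly, Theorem~\ref{thm:polytopes} uses factorially many vertices, while Theorem~\ref{thm:source} needs only exponentially many points. The smallest number of vertices that suffices for every family of $D$ hyperplanes remains to be found.

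\begin{thebibliography}{DWT+25}

\bibitem[DWT+25]{DWTLB} N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy and R.~Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv preprint, October 2025.

\bibitem[ES88]{ES88} H.~Edelsbrunner and S.~S.~Skiena. Probing convex polygons with X-rays. \emph{SIAM J. Comput.} 17 (1988), 870--882.

\bibitem[Gar06]{Gar06} R.~J.~Gardner. \emph{Geometric Tomography}, second edition. Cambridge University Press, 2006.

\bibitem[GG94]{GG94} R.~J.~Gardner and P.~Gritzmann. Successive determination and verification of polytopes by their X-rays. \emph{J. London Math. Soc. (2)} 50 (1994), 375--391.

\bibitem[GM80]{GM80} R.~J.~Gardner and P.~McMullen. On Hammer's X-ray problem. \emph{J. London Math. Soc. (2)} 21 (1980), 171--175.

\bibitem[Gie62]{Gie62} O.~Giering. Bestimmung von Eibereichen und Eik\"orpern durch Steiner-Symmetrisierungen. \emph{Sitzungsber. Bayer. Akad. Wiss., Math.-Nat. Kl.} (1962), 225--253.

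\bibitem[Gro86]{Gro86} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[Ham82]{Ham82} R.~S.~Hamilton. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc. (N.S.)} 7 (1982), 65--222.

\bibitem[Ham63]{Ham63} P.~C.~Hammer. Problem 2. In \emph{Convexity}, Proc. Sympos. Pure Math. VII, Amer. Math. Soc., 1963, 498--499.

\bibitem[Hep56]{Hep56} A.~Heppes. On the determination of probability distributions of more dimensions by their projections. \emph{Acta Math. Acad. Sci. Hungar.} 7 (1956), 403--410.

\bibitem[Hil02]{Hil02} D.~Hilbert. Mathematical problems. \emph{Bull. Amer. Math. Soc.} 8 (1902), 437--479.

\bibitem[Lor49]{Lor49} G.~G.~Lorentz. A problem of plane measure. \emph{Amer. J. Math.} 71 (1949), 417--426.

\bibitem[MP\v{S}08]{MPS08} J.~Matou\v{s}ek, A.~P\v{r}\'iv\v{e}tiv\'y and P.~\v{S}kovro\v{n}. How many points can be reconstructed from $k$ projections? \emph{SIAM J. Discrete Math.} 22 (2008), 1605--1623.

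\bibitem[R\'en52]{Ren52} A.~R\'enyi. On projections of probability distributions. \emph{Acta Math. Acad. Sci. Hungar.} 3 (1952), 131--142.

\bibitem[SSW77]{SSW77} K.~T.~Smith, D.~C.~Solmon and S.~L.~Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. \emph{Bull. Amer. Math. Soc.} 83 (1977), 1227--1270.

\bibitem[VZ89]{VZ89} A.~Vol\v{c}i\v{c} and T.~Zamfirescu. Ghosts are scarce. \emph{J. London Math. Soc. (2)} 40 (1989), 171--178.

\end{thebibliography}

\appendix

\section{Background on the Nash--Moser Theorem}\label{app:NM}

We follow the terminology of Hamilton \cite{Ham82}. A continuous map $\Psi$ between graded Fr\'echet spaces is \emph{tame} if, locally, there is an $r$ such that $\|\Psi(f)\|_n\le C_n(1+\|f\|_{n+r})$ for all large $n$. It is \emph{smooth tame} if it is smooth and it and all its derivatives are tame. We use the following facts.

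The space of smooth functions on a compact manifold with boundary that are flat along the boundary, graded by the $C^n$ norms, is a tame Fr\'echet space. Finite-dimensional spaces and finite products of tame spaces are tame as well \cite[Part~II, Section~1.3]{Ham82}. Applied to the ball $B$, this covers $\calE$ and all spaces in the proof of Theorem~\ref{thm:smooth}.

Nonlinear differential operators with smooth coefficients on a compact manifold, possibly with boundary, are smooth tame. Compositions of smooth tame maps are smooth tame \cite[Part~II, Sections~2.1 and~2.2]{Ham82}. If such an operator preserves flatness along the boundary, its restriction to the flat functions satisfies the same estimates.

\begin{theorem}[{\cite[Part~III, Theorem~1.1.3]{Ham82}}]\label{thm:NM}
Let $E_1,E_2$ be tame Fr\'echet spaces, let $\calU\subset E_1$ be open, and let $\Psi:\calU\to E_2$ be smooth tame. Suppose that there is a smooth tame map $\calU\times E_2\to E_1$, linear in the second variable, that gives a right inverse of $\Psi'(f)$ for every $f\in\calU$. Then $\Psi$ is locally surjective: $\Psi(\calU)$ contains a neighborhood of $\Psi(f)$ for every $f\in\calU$.
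\end{theorem}

\end{document}
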